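# ON GLOBAL COSTS IN THE EXACT EMULATION OF SMOOTH BLACK-BOX SIMULATORS

Claude

*Autonomous unpublished manuscript*

A simulator turns an input $x\in R^p$ and a standard normal seed $U\in R^d$ into an output $G(x,U)\in R^m$. The map $G$ is in a black box, and we count its runs. Assume that the Jacobian of $G$ lies in a known Hölder ball of order $r>0$, and that its seed part has rank $m$, uniformly. We show that $n$ requests from the unit cube, each of which may depend on the earlier answers, can be answered with exactly the law of the simulator using $O(n^\alpha)$ runs on average, where
$$\alpha=\max\Big(\frac{p+d}{p+d+2r},\ 1-\frac r{p+m}\Big)<1 .$$
There is an extra factor $\log^2n$ when $d=m$ and $2r=p+m$. Order $n^\alpha$ is necessary in the worst case, even for approximate methods that see all requests in advance. For simulators without inputs, we also drop the rank condition. The least number of runs per variate is then asymptotically the probability that the seed is a critical point, for every $G$ interior to the Hölder ball. When $r>d-m$, sublinear cost is thus possible precisely when the output has a density.

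## 1. Global cost of a simulator.

Devroye (1989) judged a generator of $n$ random variates by its *global cost*, the total number of calls to a black box that computes the density. His examples show that this cost can be $o(n)$. It is $O(\sqrt n)$ for densities on $[0,1]$ that are bounded and monotone or have a known Lipschitz constant, and it is smaller for densities with bounded spectrum and enough moments.

Expensive simulation models, however, rarely come with a density. They are programs that transform an input and a random seed into an output. The input changes from call to call, often in response to earlier outputs, as in a Markov chain or a control loop. One usually either runs the program $n$ times or replaces it by a fitted surrogate, which has the wrong distribution. We ask when the right distribution can be had from $o(n)$ runs, and how few runs suffice.

Let $G:R^p\times R^d\to R^m$, where $p\ge0$, and let $U$ be standard normal in $R^d$. A *user* submits requests $x_1,x_2,\dots$, choosing each on the basis of the earlier answers and private randomness. An *emulator* answers $x_i$ by $Y_i$ before it sees $x_{i+1}$. To do so, it may evaluate $G$ at finitely many points $(x,u)$ of its choice. Each evaluation is a *run*, and $N_n$ is the number of runs spent on the first $n$ requests. The user sees the answers, but not the emulator's tables or running time.

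The emulator is *exact* on a class if, for every $G$ in the class and every user, the conditional law of $Y_i$ given all that the user knows is the law of $G(x_i,U)$. When $p=0$, this says that the answers are iid copies of $G(U)$.

For $r>0$, let $r'$ be the largest integer smaller than $r$. We write $\|F\|_r$ for the least bound on the partial derivatives of $F$ of orders $0,\dots,r'$ and on the Hölder constants, with exponent $r-r'$, of those of order $r'$. We consider two classes, with $r$ and $L$ known.

- $\mathcal S(r,L)$ consists of all continuously differentiable $G$ whose Jacobian satisfies $\|G'\|_r\le L$.
- $\mathcal G(r,L)$, defined for $m\le d$, consists of those $G\in\mathcal S(r,L)$ for which the $m$th singular value of the seed Jacobian $G'_u$ is everywhere at least $1/L$.

Throughout,
$$k=p+m,\qquad D=p+d,\qquad \alpha=\max\Big(\frac D{D+2r},\,1-\frac rk\Big).$$
We put $\rho(t)=t^\alpha$, except that $\rho(t)=\sqrt t\,\log^2(e^4+t)$ when $D=k=2r$. The results are as follows.

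A. There is an exact emulator for $\mathcal G(r,L)$ with $EN_n=O(\rho(n))$ for requests in the unit cube (Theorem 2). For example, $n$ exact outputs of a scalar simulator with ten random arguments, no input, and $r=5$ take $O(\sqrt n)$ runs.

B. For $L\ge2$, every method needs order $n^\alpha$ runs for some $G\in\mathcal G(r,L)$. This holds even if it sees all requests in advance and is allowed a fixed total variation error below one on the whole batch (Theorem 3). Outside the case $D=k=2r$, exactness and adaptive requests therefore cost only a constant factor.

C. On $\mathcal S(r,L)$ with $p=0$, the optimal limit of $EN_n/n$ is $P(\operatorname{rank}G'(U)<m)$, for each individual $G$ with $\|G'\|_r<L$ (Theorem 4).

Two ideas drive the construction. First, an answer must have the right law, but we need not know a seed that produces it. A change of variables then reduces emulation to tossing coins whose probabilities are integrals of smooth functions.

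Second, a table of mesh $h$ determines these probabilities to within about $h^r$. A squeeze would pay about $h^r$ per toss, and balancing $h^{-D}$ against $nh^r$ gives only the exponent $D/(D+r)$. But a coin of bias $\delta$ carries information of order $\delta^2$. We approach that lower price by preparing the tosses for nearby requests together.

The earlier exact methods with sublinear cost that we know of evaluate a density (Devroye 1989; Gilks and Wild 1992). The minimax theory of adaptive rejection counts rejections and evaluates the density at every proposal (Achdou et al. 2019). Statistical surrogates (Sacks et al. 1989) and numerical inversion (Hörmann and Leydold 2003) are approximate, and the surrogate chains of Conrad et al. (2016) are exact only in the limit.

Several of our tools are borrowed.

- Lemma 1 is a Bernoulli factory (Keane and O'Brien 1994) with many outputs. Trading a few strongly biased bits for quadratically many weakly biased ones is an idea of Ben-David and Blais (2020), who treat a single hidden bit.
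- The expansion in §3 and the allocation of effort over its levels come from multilevel Monte Carlo (Heinrich and Sindambiwe 1999; Giles 2008; Rhee and Glynn 2015), where the aim is to estimate means. In fact, $n^{D/(D+2r)}$ is the cost of computing one $D$-dimensional integral of smoothness $r$ to accuracy $n^{-1/2}$ (Bakhvalov 1959).
- The proof of Theorem 3 uses Bakhvalov's random bumps and a decision tree argument of O'Donnell and Servedio (2007). Blanchet, Jin and Liu (2026) use hidden signs to bound the cost of exact diffusion sampling.

Arithmetic on real numbers is exact, and only runs are charged. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $p,d,m,r,L$. They can be very large or small, and we have not tried to optimize them. Since $\rho(t)/t^\alpha$ is nondecreasing and $\rho(t)/t$ is nonincreasing, we have, for $\lambda>0$ and any random variable $T\ge0$,
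$$\rho(\lambda t)\le\max(\lambda,\lambda^\alpha)\rho(t),\qquad E\rho(T)\le2\rho(ET).\tag{1}$$

## 2. First tool: Many signs from few probes.

A *sign* is a random variable with values $\pm1$. Suppose that we can buy iid *probes* $V,V',\dots$ with values in $[-1,1]$ and unknown mean $\theta$. We want iid signs with mean $\delta\theta$, where $\delta\in(0,1]$ is known. For $\sigma\in\{-1,1\}^b$, put
$$S=\sum_i\sigma_i,\qquad W(\sigma)=(1+\delta^2)^{(b-|S|)/2}(1+\delta)^{|S|}.$$

**Generator of a batch of $b$ signs, where $b\delta^2\le1$.**

    REPEAT
        Generate σ with probability proportional to W(σ).
        Perform (b − |S|)/2 tests of the form (1 + δ²)ξ ≤ 1 − δ²VV′.
        Perform |S| tests of the form (1 + δ)ξ ≤ 1 + δV sign(S).
    UNTIL all tests are passed
    RETURN σ

Each test has its own uniform $[0,1]$ variate $\xi$ and its own probes. The probes are bought only if $\xi$ does not settle the test by itself. This happens with probability at most $2\delta^2$ for the first kind of test, and at most $2\delta$ for the second.

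A *stream* is a succession of independent batches of sizes $b_i=\min(2^i,\lfloor\delta^{-2}\rfloor)$, $i\ge0$. A batch is generated when its first sign is demanded.

**LEMMA 1.** *The signs of a stream are iid with mean $\delta\theta$. Suppose that a consumer takes $T$ signs, deciding when to stop from the signs already taken and from independent randomness. Then the expected number of probes is at most $C\,E(\delta\sqrt T+\delta^2T)$, where $C$ is an absolute constant.*

**PROOF OF LEMMA 1.** Let $E_0$ denote expectation for uniformly distributed $\sigma$. Pairing opposite signs gives
$$\prod_i(1+\delta\theta\sigma_i)=(1-\delta^2\theta^2)^{(b-|S|)/2}\,(1+\delta\theta\operatorname{sign}S)^{|S|}.$$
Thus one iteration returns $\sigma$ with probability $2^{-b}\prod_i(1+\delta\theta\sigma_i)/E_0W$. The batch has the required law, and the expected number of iterations is $E_0W$.

We have $W\le e^{1/2+\delta|S|}$ and $E_0e^{2\delta|S|}\le2e^{2\delta^2b}$, so that $E_0W^2\le2e^3$. By Wald's equation and the Cauchy–Schwarz inequality, the expected number of probes in a batch is at most
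$$E_0\big(W\cdot(2\delta^2b+2\delta|S|)\big)\le4\sqrt{2e^3}\,\delta\sqrt b .$$

Whether a batch is generated is independent of the randomness used inside it. It remains to sum $\delta\sqrt{b_i}$ over the generated batches. Each has size at most $T$, and their total size is at most $2T$. Those with $b_i=2^i$ contribute at most $C\delta\sqrt T$. The others number at most $2T/\lfloor\delta^{-2}\rfloor\le4\delta^2T$, and each contributes at most one. ■

## 3. Second tool: A coin server.

Let $1\le k\le D$, let $A$ be a function on $[0,1]^D$, and put
$$a(t)=\int_{[0,1]^{D-k}}A(t,w)\,dw,\qquad t\in[0,1)^k .$$
When $D=k$, this means $a=A$. In our application, $A$ can only be computed approximately.

We call $A$ *accessible with constant $K$* if the following holds for every integer $l_0\ge1$. After a set-up of cost at most $K2^{Dl_0}$, a deterministic procedure computes $A$ at any given point to within $2^{-l}$, for any real $l\ge0$, at cost at most $K(1+l/l_0)$. A function that is itself in a black box is accessible with $K=1$.

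**THEOREM 1.** *Let $A$ be accessible with constant $K$, let $\|A\|_r\le1$, and let $\eta\in(0,1/2]$ be known. There is a server that answers adaptively chosen requests $t$ with $\eta\le a(t)\le1-\eta$ by coin tosses. Given the user's randomness and all earlier answers, each toss shows heads with probability exactly $a(t)$. If the user stops after $T$ requests, the expected cost is at most*
$$C\eta^{-1-D/r}\rho(ET),$$
*where $C$ depends only on $k,D,r,K$.*

**PROOF OF THEOREM 1.** We first construct a server for at most $n$ requests, where $n$ is known. It has a base level $l_0$, chosen below, and begins with the set-up for that level.

*The expansion.* For $l\ge l_0$, partition $[0,1)^D$ into dyadic cubes of side $2^{-l}$. On each cube, let $A_l$ be the polynomial of degree $\lceil r\rceil$ in each variable that interpolates, at equally spaced nodes, values of $A$ computed to within $2^{-lr}$. Interpolation reproduces the Taylor polynomial of degree $r'$, and its operator norm does not depend on $l$. Hence $|A-A_l|\le C2^{-lr}$.

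Let $l>l_0$, and let $I\subset[0,1)^k$ be a dyadic cube of side $2^{-l}$ with lower corner $t_I$. Let $\psi_{I,\nu}$, $1\le\nu\le\Gamma=(\lceil r\rceil+1)^k$, be the monomials in $2^l(t-t_I)$ of degree at most $\lceil r\rceil$ in each variable. On $I$, they take values in $[0,1]$.

For fixed $w$, the difference $(A_l-A_{l-1})(\cdot,w)$ is a polynomial on $I$ bounded by $C2^{-lr}$. By equivalence of norms, there is a constant $K_1$ such that
$$(A_l-A_{l-1})(t,w)=K_12^{-lr}\,\frac1\Gamma\sum_\nu V_{I,\nu}(w)\psi_{I,\nu}(t),\qquad |V_{I,\nu}|\le1 .$$
For uniformly distributed $w$, the coefficient $V_{I,\nu}(w)$ is a probe. Call its mean $\theta_{I,\nu}$. A probe needs the nodes of one cube of level $l$ and one of level $l-1$, so it costs at most $Cl/l_0$.

Write $a_0(t)=\int A_{l_0}(t,w)\,dw$, and let $I_l(t)$ be the cube of level $l$ that contains $t$. Then
$$a(t)=a_0(t)+K_1\sum_{l>l_0}2^{-lr}\,\frac1\Gamma\sum_\nu\theta_{I_l(t),\nu}\,\psi_{I_l(t),\nu}(t).\tag{2}$$

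*The server.* Let $l_0$ be the least positive integer with
$$2^{l_0(D+2r)}\ge n,\qquad K_1\sum_{l>l_0}2^{-lr}\le\eta/4 .$$
For $l>l_0$, define
$$c_l=n4^{-lr}+2^{-lr}\min\big(\sqrt{n2^{lk}},\,n\big),\qquad s_l=\sqrt{c_l\,l/l_0},\qquad s=\sum_{l>l_0}s_l,$$
$$\pi_l=2K_12^{-lr}+\frac{\eta s_l}{2s},\qquad \delta_l=\frac{2K_12^{-lr}}{\pi_l}\le1,\qquad \pi=\sum_{l>l_0}\pi_l\le\eta .$$

**Coin server with horizon $n$.**

    [SET-UP]
    Compute the piecewise polynomial a₀.
    NOTE: each pair (I, ν) of level l > l₀ owns an independent stream
    of signs with mean δ_l θ_{I,ν}. Unused streams cost nothing.

    [REQUEST t]
    Select level l with probability π_l, or no level with probability 1 − π.
    CASE
        No level: RETURN heads with probability (a₀(t) − π/2)/(1 − π).
        Level l:  I ← I_l(t). Select ν uniformly.
                  With probability ψ_{I,ν}(t), take the next sign of stream (I, ν).
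                  Otherwise take a fair sign.
                  RETURN heads if the sign is +1, and tails otherwise.

By (2), $|a-a_0|\le\eta/4$, so the probability in the first case lies in $[0,1]$. Think of the streams as infinite iid sequences generated in advance. Each request uses at most one new term, and selects it without looking at the unused terms. The conditional probability of heads is therefore
$$a_0(t)-\frac\pi2+\sum_{l>l_0}\frac{\pi_l}2\Big(1+\frac{\delta_l}\Gamma\sum_\nu\theta_{I_l(t),\nu}\,\psi_{I_l(t),\nu}(t)\Big)=a(t).$$

*The cost.* The set-up costs at most $C2^{Dl_0}\le C(n^{D/(D+2r)}+\eta^{-D/r})$.

Level $l$ has $\Gamma2^{lk}$ streams. The numbers $T_{I,\nu}$ of signs taken from them are integers with total mean at most $n\pi_l$. Thus
$$\sum_{I,\nu}E\sqrt{T_{I,\nu}}\le\min\big(\sqrt{\Gamma2^{lk}n\pi_l},\ n\pi_l\big).$$
By Lemma 1, level $l$ buys at most $Cc_l/\pi_l$ probes on average. The expected cost of all probes is at most
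$$C\sum_{l>l_0}s_l^2/\pi_l\le Cs^2/\eta .$$

To bound $s^2$, we treat the two terms of $c_l$ separately. The first term decreases geometrically and contributes at most $Cn4^{-l_0r}\le Cn^{D/(D+2r)}$.

If $r>k/2$, the second term is at most $\sqrt n\,2^{-l(r-k/2)}$, which also decreases geometrically. It contributes at most
$$C\sqrt n\,2^{-l_0(r-k/2)}\le Cn^{(D+k)/(2D+4r)}\le Cn^{D/(D+2r)} .$$

If $r\le k/2$, put $l_1=k^{-1}\log_2n$. Since $l_1\le Cl_0$, we have $l/l_0\le C(1+(l-l_1)_+)$. The second term of $c_l$ equals
$$n^{1-r/k}\,2^{-(k/2-r)(l_1-l)}\quad(l\le l_1),\qquad n^{1-r/k}\,2^{-r(l-l_1)}\quad(l\ge l_1).$$
It contributes at most $Cn^{1-r/k}$ if $r<k/2$, and at most $C\sqrt n\log^2(2n)$ if $r=k/2$. In the latter case, $\alpha>1/2$ unless $D=k$.

In all cases $s^2\le C\rho(n)$, and the expected total cost is at most $C\eta^{-1-D/r}\rho(n)$.

*Unknown horizon.* At request number $2^i$, $i\ge0$, start a new server with horizon $2^i$ and fresh randomness. By (1),
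$$\sum_iP(T\ge2^i)\rho(2^i)\le CE\rho(T)\le C\rho(ET).\qquad\blacksquare$$

Theorem 1 also applies when a density is in the black box. Let $f(x,y)$ be an unnormalized conditional density on a cube, given directly or as an integral of a black-box function. If that function has a known Hölder bound and $f$ has a known positive lower bound, the server can make the decisions of the rejection method. This yields $n$ variates with adaptively changing parameters $x$ at expected cost $O(\rho(n))$.

## 4. Simulators of full rank.

### 4.1. Local densities.

Let $G\in\mathcal S(r,L)$ and $\beta=\min(r,1)$. Since $G'$ is Hölder continuous with exponent $\beta$, difference quotients give $G'$ at any point, to any prescribed accuracy, in $D+1$ runs.

Fix $b\ge1$. Let $\epsilon\le\min(1/2,\,1/b,\,1/(DL))$ be the reciprocal of an integer, small enough for (3) below. In this subsection, constants may also depend on $b$ and $\epsilon$.

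Partition $R^p$ into cubes $X=x_0+[0,\epsilon)^p$. Let $\chi\ge0$ be a smooth function supported in $(-1,1)^d$ whose integer translates sum to one. For $j\in Z^d$, put $u_j=\epsilon j$ and $\chi_j(u)=\chi(u/\epsilon-j)$. Let $\phi$ be the density of $U$.

For a pair $(X,j)$, we compute $G(x_0,u_j)$ and a matrix $\Lambda$ within $\epsilon$ of $G'(x_0,u_j)$ in operator norm. The pair is *regular* if some $m$ of the $d$ seed columns of $\Lambda$ form a matrix $B$ with $\|B^{-1}\|\le b$.

**LEMMA 2.** *For every regular pair $(X,j)$, there is a function $A_j\ge0$ on $R^p\times R^m\times R^{d-m}$ with the following properties. Here $g_j(x,y)=\int_{[0,1]^{d-m}}A_j(x,y,w)\,dw$ and $x\in X$.*

*(i) The image of the measure $\chi_j\phi\,du$ under $G(x,\cdot)$ has density $g_j(x,\cdot)$. It vanishes unless $|y-G(x_0,u_j)|_\infty\le1$.*

*(ii) If $G(x,u)=y$ and $\chi_j(u)\ge2^{-d}$, then $g_j(x,y)\ge c\,\phi(u_j)e^{-C|j|}$.*

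*(iii) $\|A_j\|_r\le\mu_j$, where $\mu_j=C\phi(u_j)e^{C|j|}$, and every translate of $A_j/\mu_j$ is accessible with constant $C$.*

**PROOF OF LEMMA 2.** Write $u=(z,w)$, where $z\in R^m$ collects the coordinates that belong to $B$. Put $v=(x,u)$ and $v_0=(x_0,u_j)$. Let $\zeta$ be a fixed smooth function equal to one on $[-1,1]^D$ and to zero off $[-2,2]^D$. Define
$$H(v)=G(v_0)+\Lambda(v-v_0)+\zeta\Big(\frac{v-v_0}\epsilon\Big)\big[G(v)-G(v_0)-\Lambda(v-v_0)\big].$$
Then $H=G$ when $x\in X$ and $\chi_j(u)>0$. Also, $H$ is affine outside a box of side $4\epsilon$, and a value of $H$ costs at most one run.

On that box, the bracket is $O(\epsilon^{1+\beta})$ and its derivative is $O(\epsilon^\beta)$, with constants independent of $\epsilon$. For small enough $\epsilon$,
$$\|H'-\Lambda\|\le\frac1{10b}\quad\text{everywhere}.\tag{3}$$
With $\epsilon$ now fixed, $\|H'\|_r\le C$.

By (3) and the contraction principle, $\Phi(x,z,w)=(x,H(x,z,w),w)$ is a bijection of $R^D$, and $\Phi'$ has a uniformly bounded inverse. The inverse function theorem and the chain rule give $\|(\Phi^{-1})'\|_r\le C$, and $\|F\circ\Phi^{-1}\|_r\le C\|F\|_r$ for every $F$. Define
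$$A_j=\frac{\chi_j\phi}{|\det H_z'|}\circ\Phi^{-1}.$$
Its support in $w$ lies in a cube of side $2\epsilon\le1$. We shift the origin of $w$ to place this cube in $[0,1]^{d-m}$.

The substitution $y=H(x,z,w)$, for fixed $w$, proves (i). The statement about the support uses $DL\epsilon\le1$.

On the support of $\chi_j$, we have $\phi\ge c\phi(u_j)e^{-C|j|}$, and the derivatives of $\phi$ up to any fixed order are at most $C\phi(u_j)e^{C|j|}$. This gives the norm bound in (iii).

In (ii), write $u=(z,w)$, so that $\Phi^{-1}(x,y,w)=(x,u)$. Both $\Phi^{-1}$ and $\chi_j$ are Lipschitz. Hence $\chi_j\ge2^{-d-1}$ at $\Phi^{-1}(x,y,w')$ whenever $|w'-w|\le c$. Integrating over these $w'$ proves (ii).

It remains to prove accessibility. In the set-up, evaluate $H$ on a grid of mesh $2^{-l_0}$ in the box where it is not affine. This takes at most $C2^{Dl_0}$ runs and determines $H$ everywhere to within $C2^{-l_0}$.

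Given $(x,y,w)$, let $z^*$ solve $H(x,z^*,w)=y$. From the table we find $z_0$ with $|H(x,z_0,w)-y|\le C2^{-l_0}$, and hence with $|z_0-z^*|\le C2^{-l_0}$. Compute a matrix $J$ within $\min(2^{-l_0},1/(10b))$ of $H_z'(x,z_0,w)$, and iterate from $z_0$:
$$z\leftarrow z-J^{-1}\big(H(x,z,w)-y\big).$$
By (3), $\|J^{-1}\|\le5b/4$ and $\|H_z'-J\|\le3/(10b)$. The iteration is thus a contraction with ratio below $1/2$. It stays within $C2^{-l_0}$ of $z^*$, where $\|H'_z-J\|\le C2^{-\beta l_0}$. Each step therefore multiplies the error by at most
$$\min(1/2,\ C2^{-\beta l_0})\le2^{-cl_0}.$$

An error $e$ in $z^*$ changes $A_j/\mu_j$ by at most $Ce^\beta$. So $C(1+l/l_0)$ steps, followed by difference quotients for the determinant, give $A_j/\mu_j$ to within $2^{-l}$. ■

### 4.2. The emulator.

Now let $G\in\mathcal G(r,L)$. By the Cauchy–Binet formula, $G'_u$ has at every point an $m\times m$ minor of absolute value at least $L^{-m}\binom dm^{-1/2}$. By Cramer's rule, the inverse of that submatrix has norm at most $b/2$, for a constant $b=b(d,m,L)$. With this $b$, all pairs are regular because $\epsilon\le1/b$.

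Fix an input cube $X$. For $x\in X$, the density of $G(x,U)$ is $g(x,\cdot)=\sum_jg_j(x,\cdot)$. The $g_j$ vanish at places that we do not know, while Theorem 1 needs probabilities bounded away from zero. We therefore let neighboring terms share their mass.

Partition $R^m$ into half-open unit lattice cubes $Q$. Write $j\sim Q$ if $Q$ is one of the $3^m$ cubes that equal or touch the cube containing $G(x_0,u_j)$. By Lemma 2(i), $g_j(x,\cdot)$ vanishes on $Q$ unless $j\sim Q$. Put $R_0=1+3L\sqrt m/\epsilon$, and for $j\sim Q$ define
$$\mathcal N(j,Q)=\{i:\ i\sim Q,\ |i-j|_\infty\le R_0\},\qquad f_{j,Q}=\sum_{i\in\mathcal N(j,Q)}\frac{g_i}{|\mathcal N(i,Q)|}.$$
The relation $i\in\mathcal N(j,Q)$ is symmetric, so
$$\sum_{j\sim Q}f_{j,Q}=g\quad\text{on }X\times Q.\tag{4}$$

**LEMMA 3.** *There are constants $M_j=C\phi(u_j)e^{C|j|}$ and $\eta_j=ce^{-C'|j|}$ such that $\eta_j\le f_{j,Q}/M_j\le1/2$ on $X\times Q$. Moreover, $f_{j,Q}/M_j$ is the integral over $w\in[0,1]^{d-m}$ of a function with $r$-norm at most $1/2$, whose translates are accessible with constant $C$.*

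**PROOF OF LEMMA 3.** The sum defining $f_{j,Q}$ has a bounded number of terms. For each of them, $\phi(u_i)/\phi(u_j)$ lies between $ce^{-C|j|}$ and $Ce^{C|j|}$. So everything but the lower bound follows from Lemma 2(iii).

Let $(x,y)\in X\times Q$, and put $\Delta=y-G(x,u_j)$, so that $|\Delta|\le3\sqrt m$. The pseudoinverse $(G_u')^+$ is continuous and has norm at most $L$. Hence the equation
$$\dot u=(G'_u(x,u))^+\Delta,\qquad u(0)=u_j,$$
has a solution on $[0,1]$. Along it, $G(x,u(t))=G(x,u_j)+t\Delta$. Its endpoint $u$ satisfies $G(x,u)=y$ and $|u-u_j|\le3L\sqrt m$.

At most $2^d$ of the $\chi_i(u)$ are nonzero, so $\chi_i(u)\ge2^{-d}$ for some $i$. This index has $|i-j|_\infty\le R_0$. By Lemma 2(ii), $g_i(x,y)\ge c\phi(u_j)e^{-C|j|}>0$. In particular $i\sim Q$, so this term occurs in $f_{j,Q}$. ■

Every triple $(X,j,Q)$ with $j\sim Q$ gets its own independent coin server for $f_{j,Q}/M_j$, translated to the unit cube. The server is created on first use. Note that $M=\sum_jM_j$ is finite.

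**The emulator.**

    [REQUEST x]
    Find the input cube X that contains x.
    REPEAT
        Generate j with probability M_j / M.
        Select Q uniformly among the 3^m cubes with j ~ Q.
        Generate Y uniformly on Q.
        Ask the server of (X, j, Q) for a toss at (x, Y).
    UNTIL heads
    RETURN Y

### 4.3. Analysis of performance.

**THEOREM 2.** *The emulator is exact on $\mathcal G(r,L)$. For every $G$ in this class, every user and every $n$,*
$$EN_n\le C\sum_P\rho(En_P),$$
*where $P$ ranges over the unit lattice cubes of $R^p$, and $n_P$ counts those of the first $n$ requests that fall in $P$. In particular, $EN_n\le C\rho(n)$ if all requests lie in $[0,1)^p$.*

**PROOF OF THEOREM 2.** From the viewpoint of any one server, the user, the rejection loop and the other servers together form a user in the sense of Theorem 1. Thus, given the user's randomness and all earlier proposals and tosses, each toss has its stated probability.

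By (4), an iteration returns a point of $dy$ with conditional probability $g(x,y)\,dy/(3^mM)$. The loop therefore halts, it makes $3^mM$ iterations on average, and its output has conditional density $g(x,\cdot)$.

Let $n_X$ count those of the first $n$ requests that fall in $X$. By Wald's equation, the server of $(X,j,Q)$ receives $M_jEn_X$ requests on average.

The first use of $(X,j)$ takes at most $C$ runs, to obtain $G(x_0,u_i)$ and $\Lambda$ for all $i$ with $|i-j|_\infty\le2R_0$. It occurs with probability at most $\min(1,3^mM_jEn_X)\le C\rho(M_jEn_X)$.

By Theorem 1, Lemma 3 and (1), the expected cost due to $X$ is at most
$$C\sum_je^{C|j|}\rho(M_jEn_X)\le C\rho(En_X)\sum_je^{C|j|}(M_j+M_j^\alpha)\le C\rho(En_X),$$
because $\phi(u_j)$ decreases like $e^{-\epsilon^2|j|^2/2}$. Each unit cube $P$ contains $\epsilon^{-p}$ cubes $X$, and summing over them finishes the proof. ■

As an example, take $p=m$ and $x_{i+1}=Y_i$. The answers then form an exact trajectory of the Markov chain $x_{i+1}=G(x_i,U_i)$. Suppose that $\sup_iE|x_i|^a<\infty$ for some $a>p(1-\alpha)/\alpha$. By Hölder's inequality, $\sum_P(En_P/n)^\alpha$ is bounded in $n$. By (1), $n$ steps of the chain take $O(\rho(n))$ runs on average.

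### 4.4. The lower bound.

**THEOREM 3.** *Let $m\le d$, $L\ge2$ and $\tau<1$. Let the requests be iid uniform on $[0,1)^p$ and disclosed in advance. Suppose that, for every $G\in\mathcal G(r,L)$, an algorithm produces $(x_i,Y_i)_{i\le n}$ with a law within total variation distance $\tau$ of the law produced by the simulator. Then*
$$\sup_{G\in\mathcal G(r,L)}EN_n\ge cn^\alpha\qquad(n\ge n_0),$$
*where $c>0$ and $n_0$ depend only on $p,d,m,r,\tau$.*

**PROOF OF THEOREM 3.** *A random simulator.* Write $u=(z,w)$ with $z\in R^m$. Partition the cube $[0,1)^k$ of the variables $(x,z)$ into $h^{-k}$ cells $I$ of side $h$. Each cell carries $\ell$ bumps $\psi_j$. A bump is a rescaled copy of a fixed smooth nonzero function with values in $[0,1]$, supported in the middle half of its cube. We use two designs.

- *Design 1.* Take $1/h=\lceil n^{1/(D+2r)}\rceil$. Cut $I\times[0,1)^{d-m}$ into $\ell=h^{-(d-m)}$ cubes of side $h$, with one bump in each.
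- *Design 2*, for $r<k/2$. Take $1/h=\lceil(2n)^{1/k}\rceil$. Each cell has one bump, which does not depend on $w$, so $\ell=1$.

Let $\sigma_j$ be iid fair signs, let $e_1$ be the first unit vector, and put
$$G_\sigma(x,u)=z+\lambda h^{1+r}\sum_j\sigma_j\psi_j(x,u)\,e_1 .$$
The bumps have disjoint supports, so the Jacobian of the perturbation has $r$-norm at most $C\lambda$. For a small constant $\lambda<1/4$, every $G_\sigma$ lies in $\mathcal G(r,2)$. Moreover, $(x,G_\sigma(x,u))\in I$ if and only if $(x,z)\in I$.

Put $Z_I=\ell^{-1/2}\sum_{j\in I}\sigma_j$, summing over the bumps of $I$. We will choose functions $F_I$ of $(x_i,Y_i)_{i\le n}$ with $|F_I|\le1$, and study
$$W=\sum_IF_IZ_I .$$

*Under the simulator, $W$ is large.* Let $y_I$ be the least value of the first output coordinate on $I$. Put $\kappa_I(x,y)=(y_1-y_I)/h$ on $I$, and $\kappa_I=0$ elsewhere. Then $0\le\kappa_I\le1$, and for $Y=G_\sigma(x,U)$,
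$$E\big(\kappa_I(x,Y)\mid\sigma\big)=\bar\kappa_I+\sum_{j\in I}\omega_j\sigma_j\le h^k,\qquad \omega_j=\lambda h^rE\psi_j(x,U),$$
where $\bar\kappa_I$ is a constant. The numbers $\omega_j$ lie between $ch^{k+r}/\ell$ and $Ch^{k+r}/\ell$.

In design 1, put
$$T_I=(nh^k)^{-1/2}\sum_i\big(\kappa_I(x_i,Y_i)-\bar\kappa_I\big).$$
Given $\sigma$, this has variance at most one and mean $\sum_{j\in I}b_j\sigma_j$, where $c\le b_j\sqrt\ell\le C$. Hence $E(T_IZ_I)\ge c$. Since $E(\sum b_j\sigma_j)^4\le3(\sum b_j^2)^2\le C$, we also have $E(T_I^2\cdot|Z_I|)\le C$.

Let $F_I$ be $T_I/K$ truncated to $[-1,1]$, where $K\ge1$. As $|T_I-KF_I|\le T_I^2/K$, a large enough constant $K$ gives $E(F_IZ_I)\ge c$. Thus $EW\ge ch^{-k}$.

In design 2, put $F_I=1-\prod_i(1-\kappa_I(x_i,Y_i))$. If $j$ is the bump of $I$, then, since $nh^k\le1/2$,
$$E(F_IZ_I)=\tfrac12\big((1-\bar\kappa_I+\omega_j)^n-(1-\bar\kappa_I-\omega_j)^n\big)\ge n\omega_j(1-h^k)^{n-1}\ge ch^r.$$
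Thus $EW\ge ch^{r-k}$.

We bound the variance of $W$ by the Efron–Stein inequality (Steele 1986). It states that the variance of a function of independent arguments is at most half the sum of the mean squared changes caused by resampling one argument at a time.

In both designs, resampling the signs of one cell changes only that cell's term, with mean square at most 4. Resampling one pair $(x_i,U_i)$ changes at most two of the $F_I$, each by at most $(nh^k)^{-1/2}$. The cells concerned do not depend on $\sigma$, so the mean squared change is at most $4/(nh^k)$. Hence $\operatorname{Var}W\le4h^{-k}$.

In both designs $h^{-k/2}=o(EW)$. Write $\mu$ for the value of $EW$ under the simulator. By Chebyshev's inequality, $P(W\ge\mu/2)\to1$. Under the algorithm, we must therefore have
$$E|W|\ge(1-\tau-o(1))\,\mu/2.\tag{5}$$

*With few runs, $W$ is small.* Now run the algorithm on $G_\sigma$. A bump is *touched* if some run falls in its support, and we then disclose its sign. Let $S_I$ be the part of $Z_I$ that comes from touched bumps, and let $q_I$ be their expected number in $I$. Clearly $\sum_Iq_I\le EN_n$.

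For $i\ne j$, consider the event that both bumps are touched, with $i$ first. Flipping $\sigma_j$ does not affect this event. So the cross terms in $ES_I^2$ vanish, and $ES_I^2=q_I/\ell$.

Condition on the requests, the algorithm's randomness and the disclosed signs. Then the $F_I$ are fixed, and the untouched signs are still iid and fair. Hence $E\big(\sum_IF_I(Z_I-S_I)\big)^2\le h^{-k}$, and
$$E|W|\le h^{-k/2}+\sum_IE|S_I| .$$
By (5), $\sum_IE|S_I|\ge c\mu$ for large $n$.

In design 1, $\sum_IE|S_I|\le(h^{-k}EN_n/\ell)^{1/2}$. This gives $EN_n\ge c\ell h^{-k}\ge cn^{D/(D+2r)}$.

In design 2, $\sum_IE|S_I|\le EN_n$. This gives $EN_n\ge cn^{1-r/k}$.

Finally, if $r\ge k/2$, then $1-r/k\le k/(k+2r)\le D/(D+2r)$, and design 1 suffices. ■

## 5. Simulators with critical points.

We now drop the rank condition. Let $p=0$, let $d$ and $m$ be arbitrary, and put
$$\gamma(G)=P\big(\operatorname{rank}G'(U)<m\big).$$

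**THEOREM 4.** *(i) There is an emulator, exact on $\mathcal S(r,L)$, such that $\limsup_nEN_n/n\le\gamma(G)$ for every $G\in\mathcal S(r,L)$.*

*(ii) Every emulator that is exact on $\mathcal S(r,L)$ has $EN_n\ge n\gamma(G)$ for all $n$ and all $G$ with $\|G'\|_r<L$.*

*(iii) If $r>d-m$, then $\gamma(G)$ is the mass of the singular part of the law of $G(U)$. For such $r$ and for $\|G'\|_r<L$, sublinear expected cost at $G$ is thus attainable if and only if $G(U)$ has a density.*

**PROOF OF THEOREM 4.** (i) Fix an integer $b$, and use the construction of §4.1. Call $j$ *good* if it is regular and $|u_j|\le b$.

For each request, generate $U$ and select $j$ with probability $\chi_j(U)$. If $j$ is not good, run the simulator and return $G(U)$. If $j$ is good, the conditional density of $G(U)$ given $j$ is proportional to $g_j$, and we generate from it by rejection. To this end, draw $(Y,w,\xi)$ uniformly from
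$$\big(G(u_j)+[-1,1]^m\big)\times[0,1]^{d-m}\times[0,1]$$
until $\xi\le A_j(Y,w)/\mu_j$, and return $Y$. This is exact. The expected number of iterations per request is at most $2^m\sum_j\mu_j<\infty$.

The comparisons are decided by a table followed by the series method (Devroye 1981). For each good $j$, tabulate $A_j/\mu_j$ finely enough to know it to within $2^{-l_*}$ on the whole box. If the table does not settle a comparison, compute the value to within $2^{-l}$ for $l=l_*+1,l_*+2,\dots$, until it is settled.

Stage $l$ is reached with probability at most $8\cdot2^{-l}$. By Lemma 2(iii) with $l_0=1$, it costs at most $C(1+l)$, where $C$ depends on $b$. For a large enough $l_*=l_*(b)$, the comparisons cost at most $1/b$ per request on average.

We thus have an exact emulator whose set-up cost is bounded by a number $K_b$ independent of $G$. Its expected cost per request is at most $\gamma_b+1/b$, where $\gamma_b=P(j\text{ is not good})$.

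If $G'(u)$ has rank $m$, then for large $b$ all $j$ with $\chi_j(u)>0$ are good, because $G'$ is continuous and $\epsilon\le1/b$. By Fatou's lemma, $\limsup_b\gamma_b\le\gamma(G)$.

Now answer request $i$ with parameter $b(i)$, where $b(i)\uparrow\infty$ so slowly that $\sum_{b\le b(n)}K_b=o(n)$. This proves (i).

(ii) Fix $n$. Almost every point $u^*$ with $q=\operatorname{rank}G'(u^*)<m$ is a Lebesgue density point of the set where $G'$ has rank $q$. Fix such a point, and let $I_h$ be the dyadic cube of side $h$ that contains it. We claim that
$$\liminf_{h\to0}\frac{P(\text{one of the }N_n\text{ runs falls in }I_h)}{P(U\in I_h)}\ge n.\tag{6}$$
For each $h$, the integral of this ratio against $\phi(u^*)\,du^*$ is at most $EN_n$. So (6) and Fatou's lemma prove (ii).

To prove (6), permute the seed and output coordinates so that
$$\Psi(u)=(G_1(u),\dots,G_q(u),u_{q+1},\dots,u_d)=(v,w)$$
is a diffeomorphism near $u^*$. Write $\Psi(u^*)=(v^*,w^*)$ and $G_m=f\circ\Psi$. The gradient $F=\nabla_wf$ has finite $r$-norm near $(v^*,w^*)$. It vanishes wherever $G'$ has rank $q$, and thus on a set of density one at $(v^*,w^*)$.

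The Taylor polynomial of $F$ of degree $r'$ at that point is zero. Otherwise its lowest homogeneous part would dominate the remainder on a cone, and $F$ would have no zeros in that cone near its vertex.

Every point within $Ch$ of $(v^*,w^*)$ is within $o(h)$ of a zero of $F$. If $r\le1$, the Hölder condition gives $F=o(h^r)$ on this ball. If $r>1$, the same follows from $F'=O(h^{r-1})$.

Define $\Delta(y)=y_m-f(y_1,\dots,y_q,w^*)$ near $G(u^*)$. We have shown that
$$|\Delta(G(u))|\le\omega(h)h^{1+r}\qquad(u\in I_h),$$
where $\omega(h)\to0$. When $q=d$, there is no $w$, and this holds trivially.

Let $\psi$ be a smooth function that is positive on the open unit cube and zero elsewhere, and let $\psi_h$ be its rescaled copy on $I_h$. Since $\|G'\|_r<L$, there is a $\lambda>0$ such that
$$\tilde G=G+\lambda h^{1+r}\psi_he_m$$
lies in $\mathcal S(r,L)$ for all $h\le1$. As $q<m$, we have $\Delta(\tilde G)=\Delta(G)+\lambda h^{1+r}\psi_h$ on $I_h$.

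Choose $C$ so that both $G$ and $\tilde G$ map $I_h$ to within $Ch$ of $G(u^*)$, and put
$$B_h=\{y:\ |y-G(u^*)|\le Ch,\ \Delta(y)>\omega(h)h^{1+r}\}.$$
These sets exclude $G(u^*)$ and lie in balls that shrink to it. Hence $a_h=P(G(U)\in B_h)\to0$.

The map $G$ sends no point of $I_h$ into $B_h$. The map $\tilde G$ sends there every point with $\lambda\psi_h>2\omega(h)$. Therefore
$$P(\tilde G(U)\in B_h)=a_h+(1-o(1))P(U\in I_h).$$
By exactness, the probabilities that none of $n$ answers falls in $B_h$, under $G$ and under $\tilde G$, differ by $(1-o(1))\,nP(U\in I_h)$.

With the same internal randomness, the emulator behaves identically on $G$ and $\tilde G$ unless a run falls in $I_h$. This proves (6).

(iii) Near a point where $G'$ has rank $m$, the map $G$ is a coordinate projection after a change of variables. So the part of the law that comes from such seeds is absolutely continuous.

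Sard's theorem (Sard 1942) states that the critical values of a map $R^d\to R^m$ of class $C^{\max(1,d-m+1)}$ form a Lebesgue null set. It applies when $r>d-m$. The remaining mass $\gamma(G)$ is then singular. ■

One gap remains in the rates. When $D=k=2r$, Theorems 2 and 3 place the optimal global cost between constant multiples of $\sqrt n$ and $\sqrt n\log^2n$, and we do not know the correct logarithmic factor.
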